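# Causal query in observational data with randomly hidden variables: an exact threshold for stable recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies causal queries in which hidden variables may leave no valid adjustment set. We assume a binary treatment, a bounded outcome and overlap. Each variable in a sufficient pool of pretreatment covariates is recorded independently with a known probability $p$. The causal graph, the dependence among covariates and the mechanisms are otherwise arbitrary.

Call a function of the covariates a *secret* if a random subset of them almost fails to predict it, possibly after a bounded number are withheld. We construct an estimator whose error is small unless both the treatment and the outcome are correlated with secrets, defined at any fixed rate below $p$. We also prove a converse for binary outcomes with success probability bounded away from one. It covers every estimator that is accurate on randomised experiments and tolerates a small error in the input distribution and boundedly many withheld covariates. For every sequence of such populations, the two results determine the exact threshold in $p$ for this kind of stable recovery under all treatment mechanisms. These are identification results, and their constants are not practical.

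## 1 Introduction

A clinician who asks a registry whether a drug works has records of some patient characteristics and lacks many others. If a missing characteristic affects both the treatment $W$ and the outcome $Y$, every available adjustment may be biased. She needs to know whether the data can still answer her query.

Cheng et al. [1] answer a causal query with a table of adjustment sets and adjusted effects. For pretreatment covariates, they show that some set of neighbours of $W$ and $Y$ is valid, provided that the ancestral graph is amenable. Their algorithm DICE builds the table and prunes it by a sensitivity score. Other methods list possible effects [2], or are complete for what conditional independences can establish, either globally [3, 4] or locally [5, 6]. These methods allow any pattern of hidden variables. In return, none can identify the effect when $W$ causes $Y$ and the two have a hidden common parent.

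Progress in that case needs an assumption about which variables are hidden. Altonji, Elder and Taber [7] proposed treating the recorded covariates as a random sample from a larger pool, and the idea was developed for linear indices in [8, 9]. Dependence among covariates is a known difficulty. Diegert, Masten and Poirier [10] show that it can drive the selection parameter of [9] to any real limit, even under random recording. Closest to this paper, Loh and Vansteelandt [11] remove recorded covariates and extrapolate the adjusted effects, in the manner of simulation-extrapolation [12]. They present this as a heuristic. To our knowledge, none of the earlier work characterises the systems in which random recording suffices.

One obstruction is easy to see. A confounder may be spread over the covariates as in secret sharing [13], so that the recorded part reveals nothing about it. We show that, away from a single critical rate, this is the only obstruction to stable recovery. Under overlap and independent recording at a known rate from a sufficient pool, the contributions are as follows.

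- **One estimator for all models with a bounded outcome** (Theorem 1). Up to an arbitrarily small term, its error is bounded by a constant times the geometric mean of the correlations of the treatment and the outcome with secrets. It needs no faithfulness, sparsity, independence or functional form.
- **A converse and an exact threshold** (Theorems 2 and 3). For binary outcomes with success probability bounded away from one, the threshold for stable recovery equals the threshold at which the outcome ceases to be correlated with secrets. Definition 3 states what stability requires.

The main technical step is to extrapolate in the *correlation between several random subsets*, while the distribution of each subset stays fixed. Adjusted effects can jump as the size of a subset grows. We show that dependence on this correlation is always analytic, uniformly in the model.

Several tools are borrowed. Duality between secret sharing and approximation appears in [14]. Lemma 1 uses a random-restriction calculation as in [15] and a truncation idea related to [16]. Lemma 2 parallels the stable $\sigma$-field of independent noise [17]. Lemma 4 combines Talagrand's inequality [18] with the iteration used in strong regularity lemmas [19]. The product form of the bias is that of doubly robust estimation [20].

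## 2 Preliminaries

### 2.1 Notation and basic definitions

A *model* is a causally sufficient causal DAG, with its distribution, over

- pretreatment variables $C$ and $X=(X_1,\dots,X_N)$, with values in arbitrary standard Borel spaces;
- a treatment $W\in\{0,1\}$;
- a subsequent outcome $Y\in[0,1]$.

The variable $C$ collects the covariates that are always recorded, and may be empty. Write
$$\pi_w=P(W=w\mid C,X),\qquad \mu_w=\mathbb E[Y\mid W=w,C,X].$$
We assume *overlap*: $\pi_0,\pi_1\ge\eta$ for a fixed $\eta\in(0,1/4]$. By the back-door criterion [21], the causal effect is $CE=\mathbb E[\mu_1-\mu_0]$.

For a finite set $S$, let $S^{(q)}$ be the random subset that keeps each element independently with probability $q$. Write $[N]=\{1,\dots,N\}$.

**Definition 1 (Random recording and risk).** A set $J_0\subseteq[N]$, possibly empty, is withheld. The recorded set $O=([N]\setminus J_0)^{(p)}$ is drawn once for the whole dataset. Let $P_O$ be the law of $(C,X_O,W,Y)$. An estimator $\widehat{CE}$ maps a law of the recorded variables to a number. Its risk at tolerance $\nu$ is
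$$\mathrm{Risk}_{p,\nu}=\mathbb E_O\sup_{Q:\ \|Q-P_O\|_1\le\nu}\big|\widehat{CE}(Q)-CE\big|,$$
where $\|Q-P\|_1=\sup_{|f|\le1}|\mathbb E_Qf-\mathbb E_Pf|$.

### 2.2 Secrets

**Definition 2 (Leakage and secret correlation).** For a function $g(C,X)$ and $J\subseteq[N]$, put
$$\mathrm{leak}_{q,J}(g)=\mathbb E_Z\,\big\|\mathbb E[g\mid C,X_Z]\big\|_1,\qquad Z=([N]\setminus J)^{(q)}.$$
For a function $h(C,X)$ with values in $[0,1]$, put
$$\mathrm{Sec}_q(h;M,\gamma)=\sup\big\{|\mathbb E[gh]|:\ |g|\le1,\ \mathrm{leak}_{q,J}(g)\le\gamma\text{ for some }|J|\le M\big\}.$$

**Example.** Let the $X_i$ be independent fair signs. The product $X_1\cdots X_d$ has leakage $q^d$ when $J=\emptyset$. The function $X_1$ has leakage zero when $J=\{1\}$. So secrets include both interactions of very high order and single indispensable covariates.

The quantity $\mathrm{Sec}_q(h;M,\gamma)$ is at most $1$. It increases with $M$ and $\gamma$ and decreases with $q$. If $h$ is constant it is at most $\gamma$, because $|\mathbb Eg|\le\mathrm{leak}_{q,J}(g)$.

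A small value does not require the recorded covariates to predict $h$ well. It requires only that every bounded function appreciably correlated with $h$ leaves a trace of size more than $\gamma$.

## 3 Recovering a causal effect from a random subset of covariates

### 3.1 The theorems

**Theorem 1 (Recovery).** Let $0<s<p<1$ and $\gamma,\varepsilon\in(0,1)$. There are an integer $M$, a tolerance $\nu>0$ and an estimator, depending only on $(s,p,\eta,\gamma,\varepsilon)$, such that for every model and every withheld set $J_0$,
$$\mathrm{Risk}_{p,\nu}\le\varepsilon+\frac1\eta\sum_{w=0}^1\sqrt{\mathrm{Sec}_s(\mu_w;M+|J_0|,\gamma)\ \mathrm{Sec}_s(\pi_w;M+|J_0|,\gamma)}.$$

The estimator is not told the graph, $N$ or $J_0$. Sections 3.2–3.5 give the proof.

For the converse, a *population* $\mathcal P$ is a law of $(C,X)$ together with a binary outcome mechanism satisfying $\mu_0,\mu_1\le1-\eta$. Let $\mathcal M(\mathcal P)$ consist of:

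- (a) the population $\mathcal P$ with any treatment mechanism that satisfies overlap;
- (b) all randomised experiments on the same covariate law, with constant $\pi_1\in[\eta,1-\eta]$ and any binary outcome mechanism.

The models in (a) all have the same effect. Including (b) prevents an estimator from simply returning that number.

**Theorem 2 (Converse).** Suppose an estimator has $\mathrm{Risk}_{p,\nu}\le\varepsilon$, where $\nu>0$, for all models in $\mathcal M(\mathcal P)$ and all $|J_0|\le M$. Then
$$\mathrm{Sec}_p(\mu_w;M,\nu/2)\le 8\varepsilon/\eta,\qquad w=0,1.$$

*Proof.* Take $|g|\le1$ and $|J_0|\le M$ with $\mathrm{leak}_{p,J_0}(g)\le\nu/2$. Let $a_1\in\{1/3,2/3\}$ and $a_0=1-a_1$. We compare two models.

The first gives $\mathcal P$ the treatment mechanism $\pi_1=a_1+\eta g/3$, which satisfies overlap. The second is the randomised experiment with $\pi'_w=a_w$ and $\mu'_w=\pi_w\mu_w/a_w$. It is well defined because $0\le\mu'_w\le(1+\eta)(1-\eta)\le1$.

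Given $(C,X)$, the models assign the same probability to $\{W=w,Y=1\}$. Their probabilities of $\{W=w,Y=0\}$ differ by $\pm\eta g/3$. Hence
$$\|P_O-P'_O\|_1\le\big\|\mathbb E[g\mid C,X_O]\big\|_1.$$
By Markov's inequality this is at most $\nu$ with probability at least $1/2$. On that event $P'_O$ is an admissible input for both models. Adding the two risks gives $2\varepsilon\ge\frac12|CE'-CE|$.

Finally,
$$CE'-CE=\frac\eta3\left(\frac{\mathbb E[g\mu_1]}{a_1}+\frac{\mathbb E[g\mu_0]}{a_0}\right).$$
Choose $a_w=1/3$ for the $w$ that maximises $|\mathbb E[g\mu_w]|$. Then $|CE'-CE|\ge\frac\eta2\max_w|\mathbb E[g\mu_w]|$, and the claim follows. ∎

**Definition 3 (Transparency and stable recovery).** Let $(\mathcal P_n)$ be any sequence of populations, with outcome regressions $\mu_{w,n}$.

- It is *transparent at rate $q$* if, for $w=0,1$,
$$\lim_{\gamma\downarrow0}\ \sup_M\ \limsup_{n\to\infty}\ \mathrm{Sec}_q(\mu_{w,n};M,\gamma)=0.$$
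- It is *stably recoverable at rate $p$* if, for every $\varepsilon>0$, there are $\nu>0$ and estimators $\widehat{CE}_n$ such that for every $M$,
$$\limsup_{n\to\infty}\ \sup_{\mathcal M(\mathcal P_n),\ |J_0|\le M}\mathrm{Risk}_{p,\nu}\le\varepsilon.$$

**Theorem 3 (Exact threshold).** For every sequence of populations and every $p\in(0,1)$,
$$\text{transparent at some }s\in(0,p)\ \Longrightarrow\ \text{stably recoverable at }p\ \Longrightarrow\ \text{transparent at }p.$$
Let $p_c$ be the infimum of the rates in $(0,1)$ at which the sequence is transparent, with $p_c=1$ if there are none. Then stable recovery is possible for every $p>p_c$ and impossible for every $p<p_c$.

*Proof.* Assume transparency at $s$, and fix $\varepsilon\in(0,1)$. Choose $\gamma\le(\eta\varepsilon/4)^2$ so small that $\sup_M\limsup_n\mathrm{Sec}_s(\mu_{w,n};M,\gamma)\le(\eta\varepsilon/4)^2$ for both $w$. Apply Theorem 1 with $\varepsilon/2$. In class (a), the outcome factor under the square root is at most $(\eta\varepsilon/4)^2$ in the limit. In class (b), the treatment factor is at most $\gamma$. The other factor is at most $1$, so the limiting risk is at most $\varepsilon$.

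The second implication is Theorem 2 with $\varepsilon\downarrow0$. The threshold statement follows because transparency is monotone in the rate. ∎

### 3.2 Extrapolating from correlated to independent subsets

Many independent random subsets of the pool cannot all lie inside the recorded set. Subsets drawn from a common recorded superset do lie inside it, but they are correlated. The next lemma removes the correlation.

**Lemma 1 (Extrapolation).** Let $0<r<p<1$ and $\varepsilon>0$, and let $\varphi$ be a polynomial with $\varphi(0)=0$. There is a finite list of triples $(c_a,u_a,j_a)$, with $c_a\in\mathbb R$, $u_a\in(r,p]$ and integers $j_a\ge1$, that has the following property.

Let $\Omega$ be any finite set. Let $\Phi$ assign to each subset of $\Omega$ an operator of norm at most $1$ on a real Hilbert space $H$. Put
$$K=\mathbb E\,\Phi(\Omega^{(r)}),\qquad A_u(U)=\mathbb E\,\Phi(U^{(r/u)})\quad\text{for fixed }U\subseteq\Omega.$$
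Then
$$\Big\|\sum_ac_a\,\mathbb E\big[A_{u_a}(\Omega^{(u_a)})^{j_a}\big]-\varphi(K)\Big\|\le\varepsilon.$$

*Proof.* It suffices to treat $\varphi(t)=t^j$. Put $u_0=(r+p)/2$, and let $u\in[u_0,1]$ and $x=1/u$. Draw $U=\Omega^{(u)}$ and then $V=U^{(r/u)}$. Let $\xi_i$ and $\zeta_i$ indicate membership in $U$ and $V$, and put $z_i=x\xi_i-1$. Write $A=A_u(U)$ and $z^S=\prod_{i\in S}z_i$.

*Step 1: coordinates.* The mean of $\Phi$ under independent inclusion is multilinear in the inclusion probabilities. Given $U$, these probabilities are $r(1+z_i)$. Hence
$$A=\sum_S\Phi_S\,z^S,$$
where the operators $\Phi_S$ do not depend on $x$. At $x=1$ we have $A=K$. For $x>1$, the $z^S$ form an orthogonal basis of the functions of $U$, and
$$z_i^2=(x-2)z_i+(x-1).\tag{1}$$
In Steps 2 and 3 take $x>1$. Norms of $H$-valued random variables are $L^2$ norms, and degree refers to the basis $z^S$.

*Step 2: multiplication by $A$ nearly preserves low degree.* Write $z_i=z_i'+z_i''$ with $z_i'=\mathbb E[z_i\mid\zeta_i]$. The variables $1,z'_i,z''_i$ are orthogonal. Direct calculation gives $\mathbb Ez_i^2=x-1$ and $\mathbb E(z_i')^2=r(x-1)^2/(1-r)$. Thus
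$$\beta:=\frac{\mathbb E(z_i'')^2}{\mathbb Ez_i^2}=\frac{u-r}{u(1-r)}\ge u_0-r.$$
Choose an integer $D\ge2$ with $(1-(u_0-r)/2)^D\le1/8$. We claim that if $v(U)$ has degree at most $d$, then
$$\|(Av)^{>Dd}\|\le2^{-d}\|v\|,\tag{2}$$
where the superscript selects the terms of degree above $Dd$.

Let $\psi=\sum_{|S|>Dd}\psi_Sz^S$. Then $\mathbb E\langle\psi,Av\rangle=\mathbb E\langle\psi,\Phi(V)v\rangle$. In $\psi$, expand
$$z^S=\sum_{T\subseteq S}(z'')^T(z')^{S\setminus T}.$$
Terms with $|T|>d$ contribute nothing. Indeed, each monomial of $v$ omits some $i\in T$, and $z_i''$ has mean zero given $V$ and all $\xi_l$ with $l\ne i$.

Let $\psi^*$ be the sum of the remaining terms. All the products in the expansion are mutually orthogonal, so
$$\|\psi^*\|^2=\sum_S\|\psi_S\|^2\,\mathbb E(z^S)^2\ \Pr\big(\mathrm{Bin}(|S|,\beta)\le d\big).$$
The probability is at most $2^d(1-\beta/2)^{|S|}\le4^{-d}$. Therefore $|\mathbb E\langle\psi,Av\rangle|\le2^{-d}\|\psi\|\|v\|$, which proves (2).

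*Step 3: polynomial approximation in $x$.* Fix unit vectors $v_0,v'\in H$ and an integer $k\ge1$. For $b=1,\dots,j$, let $v_b$ be the part of $Av_{b-1}$ of degree at most $D^bk$. Multiplication by $A$ and truncation are contractions, so (2) gives
$$\|A^jv_0-v_j\|\le j2^{-k}.$$
By (1), the coefficients of $v_b$ in the basis $z^S$ are polynomials in $x$, and step $b$ raises their degree by at most $D^{b-1}k$. So the constant coefficient $\mathbb Ev_j$ has degree at most $D^jk$ in $x$.

It follows that $f(x)=\langle v',\mathbb E[A^j]v_0\rangle$ belongs to the class
$$\mathcal B=\Big\{f\in C[1,1/u_0]:\ \|f\|_\infty\le1,\ \ \inf_{\deg g\le D^jk}\|f-g\|_\infty\le j2^{-k}\text{ for all }k\ge1\Big\}.$$
The endpoint $x=1$ is included by continuity. The class does not depend on $\Omega$, $H$ or $\Phi$.

*Step 4: a linear rule.* The class $\mathcal B$ is convex and symmetric. It is compact, being closed, bounded and uniformly approximable by finite-dimensional spaces. Bernstein's theorem [22, Ch. 7] states that a function on a compact interval is analytic there if its best uniform polynomial approximation errors decay geometrically. So all members of $\mathcal B$ are analytic.

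Take a dense sequence $x_1,x_2,\dots$ in $[1/p,1/u_0]$. By compactness and the identity theorem, there is an $l$ such that $f\in\mathcal B$ and $f(x_1)=\dots=f(x_l)=0$ imply $|f(1)|<\varepsilon$. The compact convex set
$$\{(f(x_1),\dots,f(x_l),f(1)):f\in\mathcal B\}$$
therefore omits $(0,\dots,0,\varepsilon)$. Strict separation gives numbers with
$$c_0f(1)-\sum_{a=1}^lc_af(x_a)<c_0\varepsilon\qquad\text{for all }f\in\mathcal B.$$
Taking $f=0$ shows that $c_0>0$, so we may set $c_0=1$. Symmetry gives $|f(1)-\sum_ac_af(x_a)|<\varepsilon$. Put $u_a=1/x_a$ and take the supremum over $v_0,v'$. ∎

### 3.3 Causal effect estimation

Call a function *readable* if it is an average of bounded functions of random subsets. Precisely, with $Z=([N]\setminus J)^{(q)}$, let
$$\mathcal R_J(q,B)=\big\{\mathbb E_Zf_Z:\ f_Z\text{ is a function of }(C,X_Z),\ |f_Z|\le B\big\}.$$

**Lemma 2 (Closure).** Let $0<q<q'<1$ and $\varepsilon>0$, and let $\psi$ be continuous on $[-B,B]^l$. There is a $B'$, depending only on these data, such that for all $k_1,\dots,k_l\in\mathcal R_J(q,B)$, the function $\psi(k_1,\dots,k_l)$ is uniformly within $\varepsilon$ of a member of $\mathcal R_J(q',B')$.

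*Proof.* Polynomials are uniformly dense, and they are spanned by powers of linear forms. It therefore suffices to treat $k^j$, where $k=\mathbb E_Zf_Z$ and $|f_Z|\le1$.

At each value of $(C,X)$, apply Lemma 1 with $H=\mathbb R$, $\Phi(V)=f_V$ and $(r,p)=(q,q')$. The same list of triples serves at every value. Each $A_u(U)^{j_a}$ is a function of $(C,X_U)$ bounded by $1$. Since $u\le q'$, the set $U$ can be drawn inside a subset of rate $q'$. So the approximation belongs to $\mathcal R_J(q',\sum_a|c_a|)$. ∎

Fix a treatment value $w$. Let $H$ be the Hilbert space of functions of $(C,X,Y)$ with inner product $\langle f,g\rangle=\mathbb E[1_{W=w}fg]$. Put
$$\Pi_Zf=\mathbb E[f\mid W=w,C,X_Z],\qquad \omega=1/\pi_w.$$
The $\Pi_Z$ are orthogonal projections, and they increase with $Z$. We have
$$\|Y\|\le1,\qquad \|\omega\|\le\eta^{-1/2},\qquad \langle Y,\omega\rangle=\mathbb E\mu_w.$$
Also $\langle f,\omega\rangle=\mathbb Ef$ for functions $f$ of $(C,X)$.

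**Definition 4 (Chained adjustment).** For $j\ge1$, put
$$CA_w(Z_1,\dots,Z_j)=\mathbb E[\Pi_{Z_j}\cdots\Pi_{Z_1}Y]=\langle\Pi_{Z_j}\cdots\Pi_{Z_1}Y,\omega\rangle.$$

Thus one regresses $Y$ on $(C,X_{Z_1})$ within treatment group $w$, regresses the fit on $(C,X_{Z_2})$, and so on. The last fit is averaged over the whole population. This uses only $P_O$ when all the sets lie in $O$. For $j=1$, the difference $CA_1-CA_0$ is an ordinary adjusted effect, of the kind tabulated in [1].

**Lemma 3 (Residuals).** Given $0<s<s'<1$ and $\eta,\gamma,\varepsilon$, there is an integer $m\ge1$ with the following property. For every model, every $J$, and every self-adjoint $K$ with $\mathbb E\,\Pi_{([N]\setminus J)^{(s')}}\le K\le I$,
$$\|(I-K)^m\mu_w\|\le\sqrt{\mathrm{Sec}_s(\mu_w;|J|,\gamma)}+\varepsilon,$$
$$\|(I-K)^m\omega\|\le\eta^{-1}\sqrt{\mathrm{Sec}_s(\pi_w;|J|,\gamma)}+\varepsilon.$$

*Proof.* Let $h$ be $\mu_w$ or $\pi_w$. The dual formula for the distance to a convex set gives
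$$\operatorname{dist}_{L^1}\big(h,\mathcal R_J(s,1/\gamma)\big)=\sup_{|g|\le1}\Big(\mathbb E[gh]-\tfrac1\gamma\,\mathrm{leak}_{s,J}(g)\Big)\le\mathrm{Sec}_s(h;|J|,\gamma).$$
The inequality holds because the bracket is negative when the leakage exceeds $\gamma$. For any $\delta>\mathrm{Sec}_s(h;|J|,\gamma)$, choose $k\in\mathcal R_J(s,1/\gamma)$ with $\mathbb E|h-k|\le\delta$.

If $h=\mu_w$, clip $k$ to $[0,1]$ to obtain $\bar k$. Then $\|\mu_w-\bar k\|^2\le\delta$. If $h=\pi_w$, clip $k$ to $[\eta,1]$. Then
$$\|\omega-1/\bar k\|^2=\mathbb E\left[|\pi_w-\bar k|\cdot\Big|\frac1{\pi_w}-\frac1{\bar k}\Big|\cdot\frac1{\bar k}\right]\le\frac{\delta}{\eta^2}.$$
By Lemma 2, $\bar k$ in the first case, and $1/\bar k$ in the second, is uniformly within $\varepsilon/2$ of some $k'=\mathbb E_Zf_Z\in\mathcal R_J(s',B')$. The constant $B'$ does not depend on $\delta$, $J$ or the model.

For every $v\in H$,
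$$|\langle k',v\rangle|\le B'\,\mathbb E_Z\|\Pi_Zv\|\le B'\langle v,Kv\rangle^{1/2}.$$
Replace $v$ by $(I-K)^mv$ and use $t(1-t)^{2m}\le1/(2m)$ on $[0,1]$. This gives $\|(I-K)^mk'\|\le B'/\sqrt{2m}$, which is at most $\varepsilon/2$ for large $m$. Since $(I-K)^m$ is a contraction, the triangle inequality completes the proof as $\delta$ decreases to $\mathrm{Sec}_s(h;|J|,\gamma)$. ∎

### 3.4 Removing dominant variables

Lemmas 1 and 3 will control the mean of an estimate over recorded sets. Only one recorded set is available, and a few highly predictive covariates may cause large fluctuations. DICE discards variables of low sensitivity. Here we must discard a bounded number of variables of high sensitivity.

Given integers $M_1,\dots,M_L$ and a function $\tilde F$ on the subsets of $O$, define
$$\mathrm{osc}_\ell(\tilde F,T)=\max_{|T'|\le M_\ell}\big|\tilde F(O\setminus T)-\tilde F(O\setminus(T\cup T'))\big|.$$
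Let $T_\ell$ minimise this over $T\subseteq O$ with $|T|\le M_\ell$, breaking ties arbitrarily. Put
$$\mathrm{Trim}(\tilde F)=\frac1L\sum_{\ell=1}^L\tilde F(O\setminus T_\ell).$$

Call a set function $F$ *$\Gamma$-controlled* if there is an increasing set function $\Psi$ with values in $[0,\Gamma]$ such that, for all $Z'\subseteq Z$,
$$|F(Z)-F(Z')|\le\Psi(Z)-\Psi(Z'),\qquad\sum_{i\in Z}\big(\Psi(Z)-\Psi(Z\setminus\{i\})\big)\le\Gamma.\tag{3}$$

**Lemma 4 (Trimming).** Given $p\in(0,1)$ and $\Gamma,\varepsilon>0$, there are integers $M_1\le\dots\le M_{L+1}$ with the following property. Let $F$ be $\Gamma$-controlled on the subsets of a finite set $\Omega$, and let $O=\Omega^{(p)}$. Suppose that $|\mathbb EF(O\setminus J)-\theta|\le b$ for every fixed $J\subseteq\Omega$ with $|J|\le M_{L+1}$. Then for every $e\ge0$,
$$\mathbb E_O\sup_{\tilde F}|\mathrm{Trim}(\tilde F)-\theta|\le b+5e+\varepsilon,$$
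where $\tilde F$ ranges over the functions within $e$ of $F$ on all subsets of $O$.

*Proof.* Rescale so that $\Gamma=1$, and assume $\varepsilon\le1$. Put $\delta=\varepsilon/6$, $L=\lceil1/\delta\rceil$, $M_1=0$ and $J_1=\emptyset$. We construct fixed nested sets $J_\ell$ with $|J_\ell|\le M_\ell$. Writing $O_\ell=O\setminus J_\ell$ and
$$\sigma_\ell=\max_{|T|\le M_\ell}\big(\Psi(O_{\ell+1})-\Psi(O_{\ell+1}\setminus T)\big),$$
we will arrange that
$$\mathbb E|F(O_{\ell+1})-\mathbb EF(O_{\ell+1})|\le\delta,\qquad \mathbb E\sigma_\ell\le\delta.\tag{4}$$

*Construction.* Let $\alpha=\delta/8$ and $O'=O^{(1-\alpha)}$. Fix a small $\tau>0$, to be chosen below. Start from $J=J_\ell$. While adding one element to $J$ lowers $\mathbb E\Psi(O\setminus J)+\mathbb E\Psi(O'\setminus J)$ by more than $\tau$, add it. This stops after at most $2/\tau$ additions. Call the result $J_{\ell+1}$, and put $M_{\ell+1}=M_\ell+\lceil2/\tau\rceil$.

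Let $Z=(\Omega\setminus J_{\ell+1})^{(q)}$. For $i\in\Omega\setminus J_{\ell+1}$, put
$$a_i=\mathbb E[\Psi(Z\cup\{i\})-\Psi(Z\setminus\{i\})].$$
By (3), $\sum_ia_i\le1/q$ for every $q$. By construction, $a_i\le\tau/q$ for $q\in\{p,p(1-\alpha)\}$.

*Concentration.* For a real function $f$ of $Z$, let $\Delta_if=f-\mathbb E_if$, where $\mathbb E_i$ averages over the membership of $i$. Talagrand's inequality [18, Theorem 1.5] states that
$$\operatorname{Var}f\le c(q)\sum_i\frac{\|\Delta_if\|_2^2}{1+\log(\|\Delta_if\|_2/\|\Delta_if\|_1)},$$
where $c(q)$ depends only on $q$ and vanishing terms are omitted.

Take $f\in\{F,\Psi\}$ and $q\in\{p,p(1-\alpha)\}$, with $\tau<q$. Put $n_i=\|\Delta_if\|_1$, so that $\|\Delta_if\|_2^2\le n_i\le a_i$. If $\|\Delta_if\|_2^2\le n_i^{3/2}$, the $i$th summand is at most $n_i^{3/2}$. Otherwise it is at most $4n_i/\log(1/n_i)$. Hence
$$\operatorname{Var}f\le\frac{c(q)}q\max\left\{\sqrt{\tau/q},\ \frac4{\log(q/\tau)}\right\}.$$
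Let $v(\tau)$ be the larger of these bounds for the two values of $q$. It tends to zero with $\tau$, which gives the first part of (4).

*Stability under removal.* We have $\frac d{dq}\mathbb E\Psi(Z)=\sum_ia_i\le1/q$. So the means of $\Psi(O_{\ell+1})$ and $\Psi(O'\setminus J_{\ell+1})$ differ by at most $2\alpha$. By Chebyshev's inequality, their values differ by more than $4\alpha$ with probability at most $2v(\tau)/\alpha^2$.

If $\sigma_\ell>4\alpha$, then given $O$, the set $O'$ misses a maximising $T$ with probability at least $\alpha^{M_\ell}$. In that case the two values do differ by more than $4\alpha$. Therefore
$$\mathbb E\sigma_\ell\le4\alpha+2v(\tau)\alpha^{-M_\ell-2}.$$
A sufficiently small $\tau$, depending only on $(p,\delta,M_\ell)$, now gives (4).

*Conclusion.* Compare both $O\setminus T_\ell$ and $O_\ell$ with $O\setminus(T_\ell\cup J_\ell)$. The set $J_\ell\cap O$ is a candidate for $T_\ell$, so
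$$|\tilde F(O\setminus T_\ell)-\tilde F(O_\ell)|\le2\,\mathrm{osc}_\ell(\tilde F,J_\ell)\le2\,\mathrm{osc}_\ell(F,J_\ell)+4e.$$
Put $d_\ell=\Psi(O_\ell)-\Psi(O_{\ell+1})$. By (3) and monotonicity,
$$\mathrm{osc}_\ell(F,J_\ell)\le d_\ell+\sigma_\ell,\qquad|F(O_\ell)-F(O_{\ell+1})|\le d_\ell.$$
Consequently
$$|\tilde F(O\setminus T_\ell)-\theta|\le5e+3d_\ell+2\sigma_\ell+|F(O_{\ell+1})-\mathbb EF(O_{\ell+1})|+b.$$
The right side does not depend on $\tilde F$, and $\sum_\ell d_\ell\le1$. Averaging over $\ell$ and $O$ gives $b+5e+3/L+3\delta\le b+5e+\varepsilon$. ∎

### 3.5 The proposed algorithm

Fix rates $s<s'<r<p$, equally spaced, and put $\varepsilon'=\eta\varepsilon/32$. Take $m$ from Lemma 3 with accuracy $\varepsilon'$. Take the triples $(c_a,u_a,j_a)$ from Lemma 1 with
$$\varphi(t)=1-(1-t)^{2m}$$
and accuracy $\varepsilon'\sqrt\eta$. The trimming parameters are fixed in the proof below.

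> **Algorithm 1: Extrapolated chained adjustment**
>
> **Input:** a law $Q$ of $(C,X_O,W,Y)$.
>
> 1. For $Z\subseteq O$ and each $a$, let $U=Z^{(u_a/p)}$. Given $U$, let $Z_1,\dots,Z_{j_a}$ be independent sets of the form $U^{(q/u_a)}$, each with its own $q$ uniform on $[s',r]$.
> 2. For $w=0,1$, put $F_w^Q(Z)=\sum_ac_a\,\mathbb E\,CA_w(Z_1,\dots,Z_{j_a})$. Compute the chained adjustments under $Q$, using any $[0,1]$-valued versions of the regressions.
> 3. **Return** $\mathrm{Trim}(F_1^Q)-\mathrm{Trim}(F_0^Q)$.

*Proof of Theorem 1.* Fix $w$, and put $\Omega=[N]\setminus J_0$. Let $F$ be the function in line 2 computed under the true law. It is defined on all subsets of $\Omega$. Let $\Phi(V)$ be the average of $\mathbb E\,\Pi_{V^{(t)}}$ over $t$ uniform on $[s'/r,1]$. In the notation of Lemma 1,
$$F(Z)=\sum_ac_a\,\mathbb E\big\langle A_{u_a}(Z^{(u_a/p)})^{j_a}Y,\omega\big\rangle.\tag{5}$$

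*Step 1: the mean.* For fixed $J\subseteq\Omega$, let $K=\mathbb E\,\Phi((\Omega\setminus J)^{(r)})$. Lemma 1 on $\Omega\setminus J$ gives
$$|\mathbb EF(O\setminus J)-\langle\varphi(K)Y,\omega\rangle|\le\varepsilon'.$$
The residual $Y-\mu_w$ is annihilated by $K$ and is orthogonal to $\omega$. Hence
$$\mathbb E\mu_w-\langle\varphi(K)Y,\omega\rangle=\big\langle(I-K)^m\mu_w,\ (I-K)^m\omega\big\rangle.$$
The operator $K$ averages projections at rates at least $s'$, so Lemma 3 applies with the set $J\cup J_0$. For any $M$ and all $|J|\le M$, we obtain
$$|\mathbb EF(O\setminus J)-\mathbb E\mu_w|\le b_w+(3+1/\eta)\varepsilon',\tag{6}$$
where $b_w$ is the $w$th summand in Theorem 1, including the factor $1/\eta$.

*Step 2: a controlled approximation.* The operator $A_u(U)$ lies between $0$ and $I$ and increases with $U$. Put $D_i=A_u(U)-A_u(U\setminus\{i\})$. Differentiating a multilinear mean gives
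$$\sum_{i\in U}\big(\mathbb E\,\Pi_{U^{(t)}}-\mathbb E\,\Pi_{(U\setminus\{i\})^{(t)}}\big)=t\,\frac d{dt}\mathbb E\,\Pi_{U^{(t)}}.$$
The derivative is positive semidefinite, and its integral is at most $I$. Averaging over $t\in[s'/u,r/u]$ yields
$$\sum_{i\in U}D_i\le\frac r{r-s'}\,I.$$

For $\lambda>0$ and $v\in H$, put $R=(\lambda+A_u(U))^{-1}$ and
$$G(U)=\langle v,A_u(U)Rv\rangle=\|v\|^2-\lambda\langle v,Rv\rangle.$$
This function is increasing and takes values in $[0,\|v\|^2]$. Let $R_i$ be the resolvent at $U\setminus\{i\}$. Since $0\le D_i\le I$,
$$R_i-R=RD_iR+RD_iR_iD_iR\le(1+1/\lambda)RD_iR.$$
Therefore
$$\sum_{i\in U}\big(G(U)-G(U\setminus\{i\})\big)\le\frac{1+\lambda}{\lambda^2}\cdot\frac r{r-s'}\,\|v\|^2.$$
Monotonicity and both bounds pass to $Z\mapsto\mathbb E\,G(Z^{(u/p)})$. To see this, write the random subset as the intersection of $Z$ with $\Omega^{(u/p)}$.

For $j\ge1$, the function $t^j$ is a uniform limit on $[0,1]$ of linear combinations of the functions $t/(\lambda+t)$. Indeed, take divided differences of order $j-1$ of $t/(1+yt)$ at small positive values of $y$. Make these replacements in (5), accurately enough that the result $F^\circ$ satisfies $\|F^\circ-F\|_\infty\le\varepsilon'$ for every model.

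By polarisation with $v=Y\pm\omega$, the function $F^\circ$ is a fixed finite linear combination of the averaged functions $G$. Let $\Psi$ be the same combination with all coefficients replaced by their absolute values. Then (3) holds for $F^\circ$, with $\Gamma$ depending only on $(s,p,\eta,\gamma,\varepsilon)$. Take the trimming parameters from Lemma 4 for $(p,\Gamma,\varepsilon')$, and put $M=M_{L+1}$.

*Step 3: tolerance.* Suppose $\|Q-P_O\|_1\le\nu$. Along a chain of sets in $O$, let $h_b$ and $h'_b$ be the successive fits under $P_O$ and $Q$, starting from $h_0=h_0'=Y$. Let $\chi$ be the sign of $\Pi_{Z_b}h'_{b-1}-h'_b$, which is a function of $(C,X_{Z_b})$. Then
$$\mathbb E\big[1_{W=w}|\Pi_{Z_b}h'_{b-1}-h'_b|\big]=\mathbb E\big[1_{W=w}\,\chi\,(h'_{b-1}-h'_b)\big]\le\nu.$$
The inequality holds because the last integrand is bounded by $1$ and has mean zero under $Q$.

Conditional expectation contracts $L^1$, so $\mathbb E[1_{W=w}|h_j-h'_j|]\le j\nu$. By overlap, the two chained adjustments differ by at most $(1+j/\eta)\nu$. Choose $\nu$ with
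$$\nu\sum_a|c_a|(1+j_a/\eta)\le\varepsilon'.$$
Then $F_w^Q$ is within $2\varepsilon'$ of $F^\circ$ on all subsets of $O$.

*Step 4: conclusion.* Apply Lemma 4 to $F^\circ$ with $\theta=\mathbb E\mu_w$ and $e=2\varepsilon'$. By (6), we may take $b=b_w+(4+1/\eta)\varepsilon'$. This gives
$$\mathbb E_O\sup_Q\big|\mathrm{Trim}(F_w^Q)-\mathbb E\mu_w\big|\le b_w+(15+1/\eta)\varepsilon'\le b_w+\varepsilon/2.$$
Adding the bounds for $w=0$ and $w=1$ proves the theorem. ∎

**Samples and cost.** Suppose each $P_O$ is supported on at most $d$ points. The empirical law of $n$ independent records then has expected $L^1$ error at most $\sqrt{d/n}$. Run Algorithm 1 on it and clip the answer to $[-1,1]$. By Markov's inequality, the expected error exceeds the bound of Theorem 1 by at most $2\sqrt{d/n}/\nu$.

The algorithm evaluates each $F_w^Q$ on at most $(|O|+1)^{2M}$ sets. However, the proof gives an enormous $M$, and the weights come from a compactness argument. We make no claim of practical efficiency.

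## 4 Examples

We compute $p_c$ in three settings. For $|g|\le1$ and functions $f_Z$ of $(C,X_Z)$, where $Z=([N]\setminus J)^{(q)}$, the Cauchy–Schwarz inequality gives
$$|\mathbb E[gh]|\le\|h-\mathbb E_Zf_Z\|_1+\big(\mathrm{leak}_{q,J}(g)\ \mathbb E_Z\|f_Z\|_2^2\big)^{1/2}.\tag{7}$$

### 4.1 Many weak terms under arbitrary dependence

Let $\mu_w=\psi_w(G_1,\dots,G_l)$ for fixed continuous functions $\psi_w:\mathbb R^l\to[0,1-\eta]$. Suppose each index has the form $G=\sum_e\phi_e(C,X_{S_e})$. Assume that, for constants $d$ and $B$:

- each $S_e$ has at most $d$ elements, and each covariate lies in at most $d$ of these sets;
- $\mathbb EG^2\le B$ and $\sum_e\|\phi_e\|_2^2\le B$;
- $\max_e\|\phi_e\|_2\to0$ along the sequence.

**Then $p_c=0$, with no further condition on the joint law of the covariates.**

To prove this, fix $0<q<q'<1$ and put $f_Z=\sum_{e:\,S_e\subseteq Z}q^{-|S_e|}\phi_e$. Withholding $M$ covariates removes at most $dM$ terms, so $\|G-\mathbb E_Zf_Z\|_2\to0$ uniformly over $|J|\le M$. The variance of $f_Z$ over $Z$ has mean at most $d^2q^{-d}B$. Thus $\mathbb E_Z\|f_Z\|_2^2\le B_1$ for large $n$, with $B_1$ independent of $M$.

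Clipping $f_Z$ at $\pm T$ gives a member of $\mathcal R_J(q,T)$ within $B_1/T+o(1)$ of $G$ in $L^1$. The indices are tight, and $\psi_w$ is bounded and continuous. So for any $\varepsilon$, a large $T$ and Lemma 2 place $\mu_w$ within $\varepsilon$ of $\mathcal R_J(q',B')$ in $L^1$ for large $n$. The constant $B'$ is independent of $n$ and $M$. Inequality (7) now gives transparency at $q'$.

For instance, take independent standard normal $X_i$, put $G=N^{-1/2}\sum_iX_i$, and let
$$\pi_1=\mu_0=\mu_1=\tfrac12+\tfrac14\sin G.$$
The true effect is $0$. The effect adjusted for $Z$ is
$$\mathbb E\,\frac{\operatorname{Var}(\pi_1\mid X_Z)}{\operatorname{Var}(W\mid X_Z)}\ \ge\ \tfrac14\,\mathbb E\operatorname{Var}(\sin G\mid X_Z)\ \ge\ \frac{1-|Z|/N}{4\mathrm e}.$$
The last step is Bessel's inequality, since $\mathbb E[X_i\sin G]=(\mathrm eN)^{-1/2}$. So every row of the table of [1] stays biased as $N\to\infty$. Algorithm 1 nevertheless attains any prescribed accuracy for large $N$, at any fixed $p\in(0,1)$.

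### 4.2 Independent covariates

Let $C$ be empty and the $X_i$ independent. Write $h=\sum_Sh_S$ for the orthogonal (Hoeffding) decomposition. Here $\mathbb E_i$ averages over $X_i$, and $T_\rho h=\sum_S\rho^{|S|}h_S$ averages over resampling each coordinate with probability $1-\rho$.

**At every $p\in(0,1)$, stable recovery is possible if and only if both $h=\mu_0$ and $h=\mu_1$ satisfy**
$$\max_i\|h-\mathbb E_ih\|_2\to0\qquad\text{and}\qquad\lim_{\rho\uparrow1}\limsup_n\mathbb E[h(h-T_\rho h)]=0.$$
These conditions are vanishing influences and noise stability [23]. By Theorem 3, it suffices to show that they are equivalent to transparency at each $q\in(0,1)$.

For necessity, $g=h-\mathbb E_ih$ has zero leakage when $J=\{i\}$, and $\mathbb E[gh]=\|g\|_2^2$. The function $g=h-T_\rho h$ has squared leakage at most $(1-\rho)^2\max_kk^2q^k$. Both functions are bounded by $1$.

For sufficiency, use $f_Z=\sum_{S\subseteq Z,\,|S|\le d}q^{-|S|}h_S$ in (7). Then $\mathbb E_Z\|f_Z\|_2^2\le q^{-d}$. With $\rho^d=1/2$,
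$$\|h-\mathbb E_Zf_Z\|_2^2\le2\,\mathbb E[h(h-T_\rho h)]+M\max_i\|h-\mathbb E_ih\|_2^2.$$
Let $n\to\infty$, then $\gamma\downarrow0$, then $d\to\infty$.

### 4.3 Every intermediate threshold occurs

Fix $p^*\in(0,1)$. Let $n$ covariates be Shamir shares [13] of a fair sign $S$. Any $\lceil p^*n\rceil$ shares determine $S$, and fewer are independent of it. Add $n$ standard normal covariates, independent of each other and of the shares, with normalised sum $G$. Put $\mu_0=\mu_1=\frac12+\frac14S\sin G$.

For $q<p^*$, the function $g=S\sin G$ has leakage tending to zero, while $\mathbb E[g\mu_w]=\frac14\mathbb E\sin^2G>0$. For $q>p^*$, enough shares are present with probability tending to one, even after $M$ are withheld. Take the functions $f_Z$ that approximate $\sin G$, from Section 4.2. Multiply them by $S$ when enough shares are present, and by zero otherwise. Then (7) gives transparency. **Hence $p_c=p^*$.**

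## 5 Conclusion

A causal query can have a recoverable answer even when every adjustment set is invalid. Under overlap, a bounded outcome and independent recording at a known rate from a sufficient pool, chained adjustments remove hidden confounding up to a term governed by secrets. For binary outcomes with success probability bounded away from one, this yields the exact threshold for stable recovery, with no restriction on the graph or on the dependence among covariates.

Three matters remain open. We do not decide recovery at $p=p_c$ in general. The converse does not cover procedures that rely on exact knowledge of the observed law. We also have no practical bounds on the constants, and we report no experiments.
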